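\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[sectionbib]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\def\norm#1{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}.}

\begin{document}

\mainmatter

\title{The Polyak-\L{}ojasiewicz Hierarchy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Karimi, Nutini, and Schmidt recently arranged ten conditions from the analysis of gradient descent, including the Polyak-\L{}ojasiewicz (PL) condition, into a hierarchy of equivalences and strict inclusions.
We give a short, self-contained proof of their whole theorem, including the invex, convex, and convex quadratic cases.
The one difficult implication follows from a single proximal step on the square root of the objective, and all the non-quadratic counter-examples come from the family $x^2(a+\sin\log x^2)$.
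The same family settles a question they left unresolved: an invex function with a Lipschitz gradient and quadratic growth can violate PL in every neighbourhood of its minimizer.
\end{abstract}

\section{Story of the Proof}

This note is organized around one question:
\begin{quote}
``\emph{How few ideas does it take to sort out the alternatives to strong convexity?}''
\end{quote}
Many assumptions have been proposed to replace strong convexity (SC) when analyzing gradient descent. They include weak strong convexity (WSC), the restricted secant inequality (RSI), the Polyak-\L{}ojasiewicz (PL) condition, and quadratic growth (QG). \citet{karimi2016} put seven such conditions in a chain. In their retrospective, \citet[Theorem~1]{karimi2026} extend the picture to ten conditions and determine which inclusions are strict for smooth, invex, convex, and convex quadratic functions.

Theirs is the only proof of the full result that we know. It starts from the 2016 theorem, whose main step bounds the length of a gradient flow trajectory, and adds about twenty implications and counter-examples. The counter-examples take the most effort to check. Besides a quadratic, the proof needs four separately tuned functions, each with its own calculation.

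\subsection{One Family of Counter-Examples}

Our main observation is that one calculation is enough. For $a>1$, consider
\begin{equation}
\label{eq:family}
f_a(x) = x^2(a+\sin t), \qquad t=\log x^2, \qquad f_a(0)=0.
\end{equation}
On this family, each of QG, RSI, WSC, and SC says that $a$ exceeds the amplitude of a sinusoid in $t$. The four amplitudes are
\[
1 \;<\; \sqrt2 \;<\; \sqrt5 \;<\; \sqrt{10}.
\]
So as $a$ decreases the conditions fail one at a time, and the counter-examples sit at the thresholds. At $a=\sqrt{10}$ the function is still convex but has lost SC. At $a=\sqrt5$ it has lost WSC. At $a=\sqrt2$ it has just acquired non-optimal stationary points, and there are two easy ways to remove them. Twisting the function around the origin of the plane restores PL but not RSI. Adding a very flat term restores invexity but not PL.

The log-periodic shape, the twist, and the use of a small extra term to get invexity all occur in individual examples of \citet{karimi2026}. What we add is that the thresholds of one family give all the non-quadratic separations, including the convex ones.

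\subsection{Contributions}

We simplify the proof in 3 ways.
\begin{enumerate}
\item We read the strictness of the inclusions off a four-line table for~\eqref{eq:family}. No constant has to be tuned or evaluated numerically, and the only minimization is that of a sinusoid.
\item We show that PL implies QG by setting one gradient to zero. The usual proofs construct a gradient flow or an infinite descent sequence, or invoke an error bound lemma based on Ekeland's principle. Our argument is a reduced form of the last approach (see Section~\ref{sec:related}), and needs only that a continuous coercive function has a minimizer.
\item We shorten the remaining equivalences. One cycle identifies three of the conditions, without the first-order characterization of quasar convexity. One tangent inequality handles convex functions, without co-coercivity. One eigenvalue bound handles both new equivalences for quadratics.
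\end{enumerate}
The proof uses no result from the literature beyond calculus and linear algebra. In particular, it does not assume the 2016 theorem.

\section{Relationships Between Conditions}

Throughout, $f:\R^n\to\R$ has an $L$-Lipschitz gradient with $L>0$. As in the original statement, the conditions refer to the set $\X$ of minimizers, which is taken to be non-empty. Adding a constant to $f$ affects none of the conditions, so \emph{we normalize the minimum value to be $0$}. We call $f$ invex if each of its stationary points lies in $\X$.

\subsection{Definitions of the Conditions}

Given $x$, let $x_p$ be a point of $\X$ nearest to $x$, and abbreviate
\[
d=\norm{x-x_p}, \qquad D=\langle\nabla f(x),x-x_p\rangle, \qquad x_\lambda=x+\lambda(x_p-x).
\]
Below are the definitions of \citet{karimi2026} in this notation; their paper gives the origin and other names of each one. Each condition asks for a constant $\mu>0$, which may differ between conditions, such that the inequality holds for all $x$ and $y$, all $\lambda\in[0,1]$, and every choice of nearest minimizer.

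\begin{enumerate}
\item \textbf{Strong Convexity} (SC): $f(y)\geq f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\norm{y-x}^2$. \smallskip
\item \textbf{Essential Strong Convexity} (ESC): the SC inequality, required only when $x$ and $y$ share a nearest minimizer. \smallskip
\item \textbf{Weak Strong Convexity} (WSC): $D\geq f(x)+\frac\mu2d^2$. \smallskip
\item \textbf{Strong Quasi Convexity} (SQC): $f(\lambda x+(1-\lambda)y)\leq\max\{f(x),f(y)\}-\frac\mu2\lambda(1-\lambda)\norm{y-x}^2$. \smallskip
\item \textbf{Strong Star Quasi Convexity} (SSQC): $f(x)-f(x_\lambda)\geq\frac\mu2\lambda(1-\lambda)d^2$. \smallskip
\item \textbf{Quasar Strong Convexity} (QSC): for some fixed $\gamma\in(0,1]$,
\[
f(x)-f(x_\lambda)\geq\gamma\lambda\left[f(x)+\frac\mu2\left(1-\frac{\lambda}{2-\gamma}\right)d^2\right].
\]
QSC is also stated in the gradient form $D\geq\gamma[f(x)+\frac\mu2d^2]$. Our proof covers both forms. \smallskip
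\item \textbf{Restricted Secant Inequality} (RSI): $D\geq\mu d^2$. \smallskip
\item \textbf{Error Bound} (EB): $\norm{\nabla f(x)}\geq\mu d$. \smallskip
\item \textbf{Polyak-\L{}ojasiewicz} (PL): $\frac12\norm{\nabla f(x)}^2\geq\mu f(x)$. \smallskip
\item \textbf{Quadratic Growth} (QG): $f(x)\geq\frac\mu2d^2$.
\end{enumerate}

\subsection{Result}

We write (SC) for the class of such functions, in any dimension, that satisfy SC, and likewise for the other conditions. The symbol $\subset$ means \emph{strict} inclusion and $\equiv$ means equality.

\begin{theorem}[\citealp{karimi2026}]
\label{thm:main}
Among functions with a Lipschitz-continuous gradient,
\begin{gather*}
(SC)\subset(ESC)\subset(WSC)\subset(QSC)\equiv(RSI)\subset(EB)\equiv(PL)\subset(QG),\\
(SC)\subset(SQC)\subset(SSQC)\equiv(QSC).
\end{gather*}
The same is true, strictness included, among invex functions. On smaller classes the hierarchy becomes shorter:
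\begin{itemize}
\item Among convex functions,
\begin{gather*}
(SC)\subset(ESC)\subset(WSC)\equiv(QSC)\equiv(RSI)\equiv(EB)\equiv(PL)\equiv(QG),\\
(SC)\subset(SQC)\subset(SSQC)\equiv(QSC).
\end{gather*}
\item Among convex quadratic functions,
\[
(SC)\equiv(SQC)\subset(ESC)\equiv(WSC)\equiv(SSQC)\equiv(QSC)\equiv(RSI)\equiv(EB)\equiv(PL)\equiv(QG).
\]
\end{itemize}
\end{theorem}

Appendix~\ref{sec:imp} proves the inclusions and equalities. Appendix~\ref{sec:counter} proves strictness using the functions below, where $(r,\theta)$ are polar coordinates on $\R^2$. All five are invex, so the invex case needs no separate argument.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{llll}
\hline
Function & Type & Satisfies & Violates\\
\hline
$x_1^2$ on $\R^2$ & convex quadratic & ESC, SSQC & SC, SQC\\
$f_{\sqrt{10}}$ & convex & WSC, SQC & ESC, SC\\
$f_{\sqrt5}$ & invex & RSI, SQC & WSC\\
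$F=r^2(\sqrt2+\sin(\theta+\log r^2))$ & invex & EB & RSI\\
$g=f_{\sqrt2}+\arctan(x^4)$ & invex & QG & PL\\
\hline
\end{tabular}
\end{center}

The first and third rows also show that SQC is incomparable with both ESC and WSC. The last row gives more than the theorem asks for. \citet[Section~2.2]{karimi2026} leave unresolved whether a smooth invex function satisfying QG must satisfy PL on a compact set containing its minimizers. With smoothness meaning a Lipschitz gradient, the answer is no, since $g$ violates PL on every interval $[-\epsilon,\epsilon]$. For $C^2$ functions the answer is yes, as a consequence of results of \citet{rebjock} (see Appendix~\ref{sec:extra}).

\section{Possible Criticisms}

\begin{itemize}
\item \textbf{The easy implications are unchanged.} The first two paragraphs of implications in Appendix~\ref{sec:imp} are the standard one-line arguments, included to make the proof complete. The savings come from the other steps. \smallskip
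\item \textbf{Some constants are loose.} Theorem~\ref{thm:main} makes no claim about constants, so we took whichever ones gave the shortest argument. For example, we lose a factor of 4 in passing from PL to QG. Appendix~\ref{sec:extra} recovers this factor by changing one exponent. \smallskip
\item \textbf{The non-quadratic counter-examples are not $C^2$ at the origin.} They do have Lipschitz gradients, which is the setting of the theorem. By Appendix~\ref{sec:extra}, no $C^2$ function could behave like $g$ near its minimizer.
\end{itemize}

\section{Related Works}
\label{sec:related}

\begin{itemize}
\item \textbf{Earlier hierarchies}: The elementary chain from SC to PL is taken from \citet{karimi2016}. \citet{guille} track the constants along such chains, and \citet{liao} treat five of the conditions for non-smooth weakly convex functions. \smallskip
\item \textbf{From PL to QG}: \citet{rebjock} survey the history of this implication. One route bounds the length of the gradient flow~\citep{otto,karimi2016}. Another applies the error bound lemma of \citet{ioffe}, which rests on the variational principle of \citet{ekeland}, to $\sqrt f$; \citet{liao} write this route out. We owe to these works both the passage to $\sqrt f$ and the idea of minimizing a penalized function. It is also classical that in finite dimensions a coercive penalty can stand in for Ekeland's principle~\citep{hiriart}, and that the penalty can be smooth~\citep{borwein}. Our adjustment is to scale a quadratic penalty by the distance $d$. The minimizer is then at least $d$ away from $x$ whether or not it lies in $\X$, so neither non-smooth slopes nor a limit is needed. \smallskip
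\item \textbf{RSI, QSC, and SSQC}: QSC and its gradient form are due to \citet{hinder}. \citet{khanh} show that SSQC includes QSC and characterize it by a secant inequality, and the equivalence of RSI and QSC for smooth functions is recorded in \citet[Fact~12]{ahookhosh}. \citet{matos} compute optimal constants for these classes. Integrating RSI along a segment is how \citet{karimi2026} obtain SSQC. We observe that the same integral already gives QSC, which closes the cycle. \smallskip
\item \textbf{Oscillating counter-examples}: The closest predecessors of $f_a$, $F$, and $g$ are three examples of \citet{karimi2026}. These are $x^2(1.3+\sin\log|x|)$, the spiral $r^2(1+0.5\sin(\theta-10\log r))$, and a function with derivative $x\sin^2(\log(1+x^2))+x/(1+x^2)$ that violates PL at infinity. \citet[Example~3.3]{drusvyatskiy} and \citet[Remark~2.9]{rebjock} use faster oscillations to separate QG from EB near a minimizer. Those two functions are not invex and do not have Lipschitz gradients.
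\end{itemize}

\renewcommand{\bibname}{References}
\appendix

\section{Implications Between Conditions}
\label{sec:imp}

This section proves every inclusion and equality in Theorem~\ref{thm:main}. Since $f$ and $\nabla f$ vanish at $x_p$, integrating the Lipschitz bound along the segment from $x_p$ gives
\begin{equation}
\label{eq:upper}
f(x_\lambda)\leq\frac L2(1-\lambda)^2d^2, \qquad\text{and in particular}\qquad f(x)\leq\frac L2d^2.
\end{equation}

\step{SC $\Rightarrow$ ESC $\Rightarrow$ WSC $\Rightarrow$ RSI $\Rightarrow$ EB $\Rightarrow$ PL}
In order: restrict the pairs $(x,y)$; take $y=x_p$; drop the term $f(x)\geq0$; use $D\leq\norm{\nabla f(x)}\,d$; use $d^2\geq 2f(x)/L$ from~\eqref{eq:upper}.

\step{SC $\Rightarrow$ SQC $\Rightarrow$ SSQC}
Let $z=\lambda x+(1-\lambda)y$. Averaging the SC inequalities for the pairs $(z,x)$ and $(z,y)$ with weights $\lambda$ and $1-\lambda$ gives $\lambda f(x)+(1-\lambda)f(y)\geq f(z)+\frac\mu2\lambda(1-\lambda)\norm{y-x}^2$, which implies SQC. For SSQC, take $y=x_p$ and exchange $\lambda$ with $1-\lambda$.

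\step{PL implies QG and EB}
Let $h=\sqrt f$ and $c=\sqrt{\mu/2}$. Outside $\X$, the function $h$ is differentiable and PL reads $\norm{\nabla h}\geq c$. Fix $x\notin\X$, and let $y$ minimize the continuous coercive function
\[
\phi(z)=h(z)+\frac{c}{2d}\norm{z-x}^2.
\]
Then $\norm{y-x}\geq d$. If $y\in\X$ this holds by the definition of $d$, and otherwise $\nabla\phi(y)=0$ gives $\frac cd\norm{y-x}=\norm{\nabla h(y)}\geq c$. Hence $h(x)=\phi(x)\geq\phi(y)\geq cd/2$. Squaring gives $f(x)\geq\mu d^2/8$, which is QG. Substituting this into PL gives $\norm{\nabla f(x)}\geq\mu d/2$, which is EB.

\step{QSC $\Rightarrow$ SSQC $\Rightarrow$ RSI $\Rightarrow$ QSC}
For the first implication, drop $f(x)\geq0$ from the bracket and use $2-\gamma\geq1$. For the second, divide by $\lambda$ and let $\lambda\to0$. For the third, note that $x_p$ is a nearest minimizer of $x_s$ for $s\in[0,1]$, since a closer one would also be closer to $x$ by the triangle inequality. Applying RSI at $x_s$ and then~\eqref{eq:upper} gives, with $\gamma=\min\{1,\mu/(2L)\}$,
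\begin{equation}
\label{eq:segment}
f(x)-f(x_\lambda)=\int_0^\lambda\langle\nabla f(x_s),x-x_p\rangle\,\mathrm{d}s
\geq\mu d^2\int_0^\lambda(1-s)\,\mathrm{d}s
\geq\frac{\mu\lambda}2d^2
\geq\gamma\lambda\left[f(x)+\frac L2d^2\right].
\end{equation}
This implies QSC with constant $L$. The gradient form of QSC defines the same class: it follows from~\eqref{eq:segment} on dividing by $\lambda\to0$, and it implies RSI on dropping $f(x)$.

\step{QG implies WSC for convex functions}
Convexity and~\eqref{eq:upper} give $f(x)-\lambda D\leq f(x_\lambda)\leq\frac L2(1-\lambda)^2d^2$. Re-arranging and using QG,
\[
\lambda\,(D-f(x))\geq(1-\lambda)f(x)-\frac L2(1-\lambda)^2d^2\geq\frac{1-\lambda}2\,\bigl(\mu-L(1-\lambda)\bigr)\,d^2.
\]
Any fixed $\lambda\in(0,1)$ with $L(1-\lambda)<\mu$ yields WSC. So all the classes from WSC to QG coincide.

\step{Convex quadratics satisfy ESC, and for them SQC implies SC}
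Let $A\succeq0$ be the Hessian, so that $\X$ is a translate of $\ker A$. The SC inequality reads $(y-x)^TA(y-x)\geq\mu\norm{y-x}^2$. It holds whenever $y-x\perp\ker A$, with $\mu$ the least positive eigenvalue of $A$ (any $\mu$ if $A=0$). This covers all pairs with the same projection onto $\X$, so ESC and all its consequences hold. SQC forces a unique minimizer, since $f$ would be negative at the midpoint of two. In that case $\ker A=\{0\}$ and every pair is covered.

\section{Counter-Examples}
\label{sec:counter}

This section verifies the table that follows Theorem~\ref{thm:main}. We set $F(0)=0$. Each of $f_a$ (for $a>1$), $F$, and $g$ is positive away from the origin, so for these functions $x_p=0$ and $d=\norm x$.

\step{The gradients are Lipschitz}
Let $f$ be $f_a$ or $F$. It is $C^\infty$ away from the origin and satisfies $f(e^\pi x)=e^{2\pi}f(x)$. So $f(x)/\norm x^2$, $\nabla f(x)/\norm x$, and $\nabla^2f(x)$ take all their values on the compact set $1\leq\norm x\leq e^\pi$, and are bounded. The first two bounds show that $f$ is $C^1$ with $\nabla f(0)=0$. The third shows that $\nabla f$ is Lipschitz, by integrating along segments (split at the origin if necessary). The extra term $\arctan(x^4)$ in $g$ has a bounded second derivative.

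\step{The thresholds}
Differentiating~\eqref{eq:family} with $t'=2/x$ gives, for $x\neq0$,
\begin{center}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lr@{$\;=\;$}ll}
\hline
Condition & \multicolumn{2}{c}{Quantity that needs a positive lower bound} & Minimum\\
\hline
QG & $f_a/x^2$ & $a+\sin t$ & $a-1$\\
RSI & $xf_a'/(2x^2)$ & $a+\sin t+\cos t$ & $a-\sqrt2$\\
WSC & $(xf_a'-f_a)/x^2$ & $a+\sin t+2\cos t$ & $a-\sqrt5$\\
SC & $f_a''/2$ & $a-\sin t+3\cos t$ & $a-\sqrt{10}$\\
\hline
\end{tabular}
\end{center}
The last column uses $\min_t(\alpha\sin t+\beta\cos t)=-\sqrt{\alpha^2+\beta^2}$. By periodicity in $t$, each minimum is attained at points $x>0$ arbitrarily close to $0$. Each condition holds exactly when its minimum is positive. Since $f_a'$ is continuous at $0$, the function is convex when the last minimum is non-negative.

We also have that $f_a$ satisfies SQC when $b=a-\sqrt2$ is positive. Indeed, $f_a=f_{\sqrt2}+bx^2$, and the even function $f_{\sqrt2}$ is non-decreasing in $|x|$ by the RSI row. By symmetry assume $|y|\leq|x|$. Then $z=\lambda x+(1-\lambda)y$ satisfies $z^2\leq x^2-\lambda(1-\lambda)(x-y)^2$, so $f_a(z)\leq f_a(x)-b\lambda(1-\lambda)(x-y)^2$.

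\step{ESC does not imply SC, and SSQC does not imply SQC, for convex quadratics}
The function $x_1^2$ on $\R^2$ is a convex quadratic, so it satisfies ESC and hence SSQC. It has a line of minimizers, so it violates SQC and hence SC.

\step{WSC does not imply ESC, and SQC does not imply SC, for convex functions}
By the thresholds, $f_{\sqrt{10}}$ is convex and satisfies WSC and SQC but not SC. Its minimizer is unique, so ESC is the same requirement as SC and also fails.

\step{RSI does not imply WSC for invex functions}
By the thresholds, $f_{\sqrt5}$ satisfies RSI but not WSC. It is invex because RSI excludes stationary points with $d>0$.

\step{EB does not imply RSI for invex functions}
With $t=\theta+\log r^2$, the radial and angular components of $\nabla F$ are
\[
u=\partial_rF=2r(\sqrt2+\sin t+\cos t), \qquad v=r^{-1}\partial_\theta F=r\cos t.
\]
As in the RSI row, $D=ru$ vanishes at some points with $r>0$, so RSI fails. But $\sqrt5\,\norm{\nabla F}\geq u-2v\geq2(\sqrt2-1)r$, so $F$ satisfies EB and is invex.

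\step{QG does not imply PL for invex functions, even locally}
The function $g$ satisfies QG since $g(x)\geq(\sqrt2-1)x^2$. It is invex since the RSI row gives $xg'(x)\geq4x^4/(1+x^8)>0$ for $x\neq0$. The same row gives positive points $x_k\to0$ with $f_{\sqrt2}'(x_k)=0$, and at these points
\[
\frac{g'(x_k)^2}{g(x_k)}\leq\frac{16x_k^6}{(\sqrt2-1)x_k^2}\to0.
\]
So PL fails in every neighbourhood of $0$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Two Side Remarks}
\label{sec:extra}

Neither remark is used in the proof of Theorem~\ref{thm:main}.

\step{PL implies QG and EB with the same constant}
Replace the penalty in $\phi$ by $\frac{cd}{q}(\norm{z-x}/d)^q$ with $q>1$. Its gradient has norm $c(\norm{z-x}/d)^{q-1}$, so the same two cases give $\norm{y-x}\geq d$ and thus $h(x)\geq cd/q$. Letting $q\to1$ recovers the known bounds $f(x)\geq\frac\mu2d^2$ and $\norm{\nabla f(x)}\geq\mu d$.

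\step{QG implies PL on compact sets for invex $C^2$ functions}
\citet[Propositions~2.8 and~2.4]{rebjock} prove that a $C^2$ function satisfying QG in a neighbourhood of a minimizer satisfies PL in a possibly smaller neighbourhood of it. Given a compact set $K$, cover $K\cap\X$ by finitely many such open neighbourhoods. The rest of $K$ is compact, and there $\norm{\nabla f}^2/f$ is continuous and, by invexity, positive. So PL holds on all of $K$ with a single constant.

\end{document}
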